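# Attention as a Poll: Tight BAPO Bandwidth Bounds for Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The bounded attention prefix oracle (BAPO) model lets information cross a split of the input in two ways: as an $a$-bit summary and as $b$ attended tokens. Schnabel et al. showed that MAJORITY needs a logarithmic summary when $b\le n^{1-\epsilon}$, and suspected that it still does at $b=\Theta(n/\log n)$. We prove this and find where it stops being true. For fixed $\epsilon>0$, MAJORITY needs $a=\Omega(\log n)$ whenever $b\le(1/2-\epsilon)n$, even with randomness and any number of layers sharing the $b$ tokens. With $b>n/2$ it needs no summary. In the original deterministic one-layer model, $b\le(1/6-\epsilon)n$ forces $a\ge\log_2n-O_\epsilon(1)$, so linear attention saves only a constant number of bits.

We also treat every order-invariant decision problem over a fixed alphabet. For randomized adaptive BAPOs, we characterize the whole bandwidth trade-off up to constant factors in both bandwidths. An optimal strategy uses attention only to poll each symbol at random.

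## 1 Introduction

Large language models often fail on tasks whose answer depends on the entire input. Schnabel, Tomlinson, Swaminathan, and Neville [1] study these failures with the BAPO model, which charges separately for summarizing a prefix and for retrieving tokens from it. Retrieval can be very powerful in this model: one token replaces a linear-size summary for INDEX and EQUALITY. We ask how much it can replace when the task is to count.

The basic example is MAJORITY. Sending the number of ones takes $\lceil\log_2n\rceil$ bits and no attention. Schnabel et al. rule out bandwidths $(o(\log n),o(n^{1-\epsilon}))$. With attention $o(n/\log n)$ their prefix bound falls to order $\log\log n$, and they suspect that $\log n$ is the truth even at $\Theta(n/\log n)$ [1, Theorem 4 and Appendix B].

Their proof fixes the attended tokens of about $2^a$ suffixes at once, and so runs out of positions when $2^ab$ reaches $n$. We give two arguments that keep working when each suffix inspects a constant fraction of the prefix.

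**Theoretical contributions.** We first show that the attention-free solution to MAJORITY is optimal up to an *additive* constant among deterministic one-layer BAPOs with $b\le(1/6-\epsilon)n$.

We then allow randomness, arbitrary depth, and attention that depends on the summary. For order-invariant decision problems over a fixed alphabet, we show how to remove attention from such a BAPO. The price is a constant factor in the summary, together with the rough symbol counts that a poll would supply. This characterizes the bandwidth of all these problems, up to constant factors, by ordinary one-way communication. It also locates the attention threshold for MAJORITY at $n/2$, and gives the trade-off below that threshold when the winner is promised a margin.

**Implications.** On these problems, a randomized BAPO gains at most constant factors by choosing its tokens cleverly. Chain of thought is one way of choosing them, so it obeys the same limit. With $o(\log n)$ prefix bits, a chain of thought for MAJORITY needs a total attention budget of $(1/2-o(1))n$ tokens.

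## 2 A communication model for counting

An input of length $n$ is split into a prefix $x\in\Sigma^k$ and a suffix $y$. A *literal* is a pair $(\sigma,i)$, and $x$ *satisfies* it if $x_i=\sigma$.

**BAPOs.** In an $(a,b)$-BAPO [1], a prefix oracle computes $f(x)\in\{0,1\}^a$. An attention function, given $y$ and $k$, assigns each literal a score in $\{0,1\}$. In a *score-BAPO* the scores lie in $[0,1]$. The suffix oracle receives $y$, $k$, $f(x)$, and the $b$ highest-scoring satisfied literals of positive score, or all of them if there are fewer. It must answer correctly for every split and every way of breaking ties.

For lower bounds we may break ties in a fixed order. Attention then scans a list of literals and returns the first $b$ that are satisfied. This suggests a stronger model.

**Informal Definition 1.** An *adaptive BAPO* may spend its attention over many steps, deciding where to look from everything it has learned. It may also toss coins and occasionally err.

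**Definition 1.** Fix $n$ and $k$. In an *adaptive $(a,b)$-BAPO*, both sides share random coins, and the prefix side sends an $a$-bit message. The suffix side then repeatedly chooses a list of literals and an integer $j\ge1$, and receives the first $j$ satisfied literals on the list, or all of them if there are fewer. Each choice may depend on $y$, the coins, the message, and earlier results. The integers $j$ always sum to at most $b$. On every valid input, the answer must be correct with probability at least $2/3$.

We write $a^*(b)$ for the least possible $a$ at the given split. Solving a problem means solving it at every split. The multi-layer, score, and full-attention variants of [1] are special cases, with $b$ counting tokens over all layers.

**Windows.** The *histogram* $z$ of $x$ records the count $z_\sigma$ of each symbol. A decision problem is *order-invariant* at the split if its answer has the form $P(z,y)\in\{-1,1\}$. We allow a promise on $(z,y)$.

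Retrieving $B$ random occurrences of a symbol reveals its count if that count is below $B$. Otherwise it estimates the count to relative error about $1/\sqrt B$. A window describes the uncertainty that remains.

**Definition 2.** Let $B\ge1$, let $W$ be a nonempty set of histograms of length-$k$ strings, and put $w_\sigma=\min_{z\in W}z_\sigma$. We call $W$ a *$B$-window* if every symbol $\sigma$ whose count is not constant on $W$ satisfies
$$w_\sigma\ge B\qquad\text{and}\qquad z_\sigma\le(1+1/\sqrt B)\,w_\sigma\quad\text{for all }z\in W.$$
Let $R(W)$ be the public-coin one-way communication complexity of $P$, with error $1/3$, when Alice holds $z\in W$ and Bob holds $y$. Let $\kappa(B)$ be the maximum of $R(W)$ over all $B$-windows.

**Assumptions.** The alphabet size $d=|\Sigma|$ is fixed, and hidden constants may depend on it. Dependence on $\epsilon$ is shown explicitly or by a subscript. Local computation is free, and adaptive BAPOs may depend on $n$ and $k$.

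## 3 BAPO theory for counting

Table 1 summarizes the results. Full proofs are in Appendix B.

**Table 1.** Optimal prefix bandwidth. The $\Theta$ bounds refer to $a+1$.

| Problem | Model | Attention | Prefix bandwidth |
|---|---|---|---|
| MAJORITY [1] | original | $o(n^{1-\epsilon})$ | $\Theta_\epsilon(\log n)$ |
| MAJORITY (Thm. 1) | original or score | $b\le(1/6-\epsilon)n$ | $\log_2n\pm O_\epsilon(1)$ |
| MAJORITY (Thm. 3) | original or adaptive | $b\le(1/2-\epsilon)n$ | $\Theta_\epsilon(\log n)$ |
| MAJORITY (Thm. 3) | original | $b>n/2$ | $0$ |
| $\Delta$-MAJORITY (Thm. 3) | adaptive | $1\le b\le(1/2-\epsilon)n$ | $\Theta_\epsilon\big(\log(2+\frac{n}{\Delta\sqrt b})\big)$ |
| order-invariant (Thm. 2) | adaptive | any $b\ge1$ | given by $\kappa$, up to constant factors in $a+1$ and $b$ |

### 3.1 Linear attention saves a constant number of bits

**Theorem 1.** Fix $0<\epsilon<1/6$ and let $n$ be sufficiently large. If an $(a,b)$-BAPO or score-BAPO solves MAJORITY on length-$n$ inputs and $b\le(1/6-\epsilon)n$, then
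$$a\ge\log_2n-3\log_2(1/\epsilon)-5.$$

*Proof sketch.* Each suffix asks whether the prefix weight reaches some threshold. After a random restriction, each suffix is blind to more than two thirds of the free positions.

Pick one suffix and fix everything it can see. Prefixes above and below its threshold must now use disjoint sets of summaries, so we can recurse on both sides and add the results. Fixing positions could destroy the blind spots of the other suffixes. Cauchy–Schwarz shows that it does not do so on average, if suffixes are weighted by the size of their blind spots. The recursion yields $\Omega_\epsilon(n)$ distinct summaries. ∎

### 3.2 Polling is optimal for order-invariant problems

**Theorem 2.** Consider an order-invariant decision problem over $d$ symbols, at any length and split. For every integer $b\ge1$ and every $0<\epsilon\le1$:

1. $a^*(b)+1=\Omega\big(\epsilon^3\,\kappa((1+\epsilon)b)\big)$.
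2. $a^*(db)=O(\kappa(b)+1)$.

In part 2, the attention lists depend only on the coins.

*Proof sketch.* For part 2, a poll and a constant number of summary bits identify a window containing the histogram.

For part 1, we would like Bob to run the BAPO on a *public* prefix with roughly the right histogram, using a summary chosen by Alice. The obstacle is that a few suffixes may jointly read the whole prefix. Their joint behavior can therefore depend on its exact histogram.

We mark one random position and make Bob abstain whenever he would inspect it. A group of suffixes that reads nearly everything now almost always includes one that abstains. A group that leaves many positions unread cannot tell nearby histograms apart. It follows that the moments of Bob's advantage are nearly the same on real and public prefixes. Alice can then find a useful public prefix among $2^{O((a+1)/\epsilon)}$ samples and send its index. ∎

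### 3.3 A threshold at half the input

The factor $1+\epsilon$ in Theorem 2 lets us locate the point where attention takes over.

**Theorem 3.** Fix $0<\epsilon<1/2$. For integers $1\le b\le(1/2-\epsilon)n$ and $1\le\Delta\le n/2$, the least prefix bandwidth $a$ of an adaptive BAPO for $\Delta$-MAJORITY satisfies
$$a+1=\Theta_\epsilon\!\left(\log\Big(2+\frac{n}{\Delta\sqrt b}\Big)\right).$$
In particular, MAJORITY requires $a=\Omega_\epsilon(\log n)$ throughout this range of $b$. In contrast, a deterministic $(0,\lfloor n/2\rfloor+1)$-BAPO solves MAJORITY.

*Proof sketch.* A window near the middle contains on the order of $n/(\Delta\sqrt b)$ well-separated weights. Comparing them with the suffix is GREATER-THAN. ∎

### 3.4 Counting with chain of thought

A BAPO-CoT repeatedly applies a BAPO and appends its output to the input [1]. Tomlinson et al. [2] prove that at constant bandwidth, MAJORITY takes $\Omega(n)$ steps. We extend this to every sublogarithmic prefix bandwidth and to randomized decoding.

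**Corollary 1.** Suppose an $(a,b)$-BAPO-CoT with $a=o(\log n)$ solves MAJORITY in at most $c$ steps. Then $bc\ge(1/2-o(1))n$. This remains true with attention scores, randomly sampled output tokens, and error probability $1/3$.

*Proof.* Use the same split inside the input at every step. The summary never changes, so the suffix side can generate the entire chain. This gives an adaptive $(a,bc)$-BAPO. Apply Theorem 3 for each fixed $\epsilon$. ∎

## 4 Related work

The closest results are the MAJORITY bounds of [1] and [2]. Fixing the tokens that a suffix sees is the masking idea of [1]. Applying it recursively resembles the halving arguments of Littlestone [4], and our weighting of suffixes is in the spirit of dependent random choice [5].

Adaptive BAPOs are also close to decision trees with help bits [6] and to systematic data structures [7]. Garg et al. [8] give a general method for the latter that pools the probes of many queries. They note that for Boolean answers it cannot go beyond a linear product of redundancy and probes. Our MAJORITY bounds apply when this product is of order $n\log n$. Arguments that pass the linear product are known for other specific problems [9]. Garg et al. also observe that low-order digits combined with sampling can recover a Hamming weight, which is the idea behind part 2 of Theorem 2. Our contribution there is the converse.

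That converse is related in purpose to presampling [10] and leakage simulation [11], which replace advice correlated with an input by something easier to analyze. Its final step, sending the index of a public sample, is standard in message compression [12].

## 5 Discussion

**Remaining gaps.** We do not know whether the additive bound of Theorem 1 extends from $n/6$ to $n/2$. We also do not determine the trade-off when $b=n/2-o(n)$. Theorem 2 characterizes randomized bandwidth only. For example, detecting an exact tie has $\kappa=O(1)$ by equality hashing, and our results do not settle its deterministic cost under linear attention.

**Limitations.** The alphabet must be fixed, so we obtain no bounds for problems such as UNIQUE whose difficulty comes from a growing vocabulary. Our theorems also concern attention that retrieves individual tokens. Soft attention can average over all positions, and Altabaa et al. [3] report that small trained transformers do learn MAJORITY. Our results show that adding depth, randomness, or sublinear retrieval to a BAPO with a constant-size summary cannot reproduce that ability at all lengths.

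## 6 Conclusions

The logarithmic prefix cost of MAJORITY persists until attention reaches $(1/2-o(1))n$ tokens, and it vanishes just above $n/2$. This follows from a general fact about order-invariant decision problems over a fixed alphabet. Up to constant factors, an adaptive BAPO can do no better than take a poll and use its summary to settle what the poll leaves uncertain.

## A Full problem definitions

**Definition 3.** The *weight* of a bit string is its number of ones. MAJORITY asks whether a length-$n$ bit string has weight greater than $n/2$. $\Delta$-MAJORITY is the same question under the promise that the weight differs from $n/2$ by at least $\Delta$.

**Definition 4.** In GREATER-THAN on $L\ge2$ values, Alice holds $u$ and Bob holds $v$, both in $\{0,\dots,L-1\}$. Bob must decide whether $v\ge u$.

We use the known fact that the public-coin one-way complexity of GREATER-THAN, with error $1/3$, is $\Omega(\log L)$ [13].

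## B Proofs

### B.1 Proof of Theorem 1

**Lemma 1.** Let $V$ be a set of $N\ge1$ positions, let $\ell,T\ge0$ be integers with $\ell+T\le N$, and let $H_1,\dots,H_T\subseteq V$. Color the strings in $\{0,1\}^V$ of weight between $\ell$ and $\ell+T$ with $K$ colors. Suppose that for every $t$, two strings that agree outside $H_t$ have different colors whenever exactly one has weight at least $\ell+t$. Then, with $S=\sum_t|H_t|$,
$$K\ge\frac13+\frac SN-\frac{2T}3-\frac{T^2}N.$$

*Proof.* We use induction on $T$. If $S\le2TN/3$, which includes the case $T=0$, the bound follows from $K\ge1$. Otherwise put $K'=K+(2T-1)/3$ and $Q_t=(t-1)^2+(T-t)^2$. We claim that for each $t$,
$$|H_t|\,K'\ge\sum_{s=1}^T|H_s\cap H_t|-Q_t.\tag{1}$$

Suppose first that $|H_t|\le T-1$. Since $K'\ge2(T+1)/3$,
$$\sum_s|H_s\cap H_t|-|H_t|K'\le|H_t|\,\frac{T-2}3\le\frac{(T-1)^2}2\le Q_t.$$

Now suppose that $|H_t|\ge T$. Fix the positions outside $H_t$ to a string of weight $v=\min\{\ell,N-|H_t|\}$. Then $v\le\ell$ and $\ell+T\le v+|H_t|$, so all weights from $\ell$ to $\ell+T$ remain available.

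The completions of weight below $\ell+t$ and those of weight at least $\ell+t$ use disjoint sets of colors. Each group is an instance of the lemma on the ground set $H_t$. The first uses the sets $H_s\cap H_t$ with $s<t$, and the second uses those with $s>t$. Adding the two inductive bounds gives
$$K\ge\frac23+\frac{\sum_{s\ne t}|H_s\cap H_t|}{|H_t|}-\frac{2(T-1)}3-\frac{Q_t}{|H_t|},$$
which rearranges to (1).

Finally, sum (1) over $t$. By Cauchy–Schwarz,
$$\sum_{s,t}|H_s\cap H_t|=\sum_{i\in V}|\{t:i\in H_t\}|^2\ge S^2/N.$$
Also $\sum_tQ_t\le2T^3/3$. Hence $SK'\ge S^2/N-2T^3/3$. Dividing by $S>2TN/3$ gives $K'\ge S/N-T^2/N$, as required. ∎

*Proof of Theorem 1.* Put $T=\lfloor\epsilon^2n/4\rfloor$, $k=n-T$, and $\ell=\lfloor n/2\rfloor-T$. For $t=1,\dots,T$, let $y_t=1^{T+1-t}0^{t-1}$. Then $xy_t$ has a majority of ones exactly when $x$ has weight at least $\ell+t$. Let $L_t$ consist of the first $\lceil(1/3-\epsilon)n\rceil$ literals on the attention list of $y_t$, or the whole list if it is shorter.

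Independently leave each prefix position free with probability $\epsilon$, and otherwise fix it to a uniform bit. By Hoeffding's inequality and a union bound over $O(n)$ counts, some outcome has the following properties:

- The set $V$ of free positions has size $N=\epsilon k+o(n)$.
- The fixed positions have weight $v=(1-\epsilon)k/2+o(n)$.
- Each $L_t$ mentions at most $\epsilon(1/3-\epsilon)n+o(n)$ free positions.
- If $L_t$ is not the whole list, the fixed positions satisfy at least $(1-\epsilon)(1/3-\epsilon)n/2-o(n)\ge b$ of its literals.

Let $H_t$ be the set of free positions that $L_t$ does not mention. By the last property, every token retrieved for $y_t$ comes from $L_t$. Thus completions that agree outside $H_t$ give the same attended tokens. If they lie on opposite sides of the threshold, they must have different summaries.

For large $n$ we have $v\le\ell$ and $\ell+T\le v+N$. So Lemma 1 applies to the coloring $f$, with lowest weight $\ell-v$. Since $n/k\le1+\epsilon^2/2$, we also have $|H_t|\ge(2/3+3\epsilon/4)N$ and $T/N\le\epsilon/2$. Therefore
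$$2^a\ge T\left(\frac{3\epsilon}4-\frac\epsilon2\right)\ge\frac{\epsilon^3n}{32}.\qquad∎$$

### B.2 Two facts about decision trees

Let $U_z$ be the uniform distribution on strings with histogram $z$. If we adaptively reveal distinct positions of $x\sim U_z$, then the symbols, in the order revealed, form a uniformly random arrangement of $z$. We also use that a hypergeometric variable has variance at most that of the corresponding binomial variable.

**Lemma 2.** Suppose a decision tree on $\{0,1\}^k$ reads at most $N<k$ positions and has outputs in $[-1,1]$. Its expected outputs on uniform strings of weights $u$ and $u+1$ differ by at most
$$2\sqrt{\frac{N}{(k-N)\min\{u+1,k-u\}}}.$$

*Proof.* Pad the tree so that it reads exactly $N$ positions. Given the number of ones it reads, the revealed sequence is uniform under either weight. It therefore suffices to bound $\|\pi-\pi'\|_1$, where $\pi$ and $\pi'$ are the laws of this number under weights $u$ and $u+1$.

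Arrange $u$ ones, $k-u-1$ zeros, and one star uniformly. Let $M(j)$ be the probability that the first $N$ places contain $j$ ones and no star. Regarding the star as a zero gives $M(j)=\pi(j)X(j)$, where $X$ is the fraction of the $k-u$ zeros left unread. Regarding it as a one gives $M(j)=\pi'(j)X'(j)$, where $X'$ is the fraction of the $u+1$ ones left unread.

Under their respective laws, $X$ and $X'$ have mean $\rho=(k-N)/k$ and variance at most $\rho(1-\rho)/\min\{u+1,k-u\}$. Hence
$$\rho\,\|\pi-\pi'\|_1\le\mathbb E_\pi|X-\rho|+\mathbb E_{\pi'}|X'-\rho|\le2\sqrt{\frac{\rho(1-\rho)}{\min\{u+1,k-u\}}}.$$
Divide by $\rho$. ∎

**Lemma 3.** Let $z$ have positive entries and let $0<\theta\le1$. Suppose an event is decided by a tree that reads at most $(1-\theta)k$ positions. Its probability under $U_z$ is at most $O(\theta^{-d})$ times its probability when the symbols are drawn independently with probabilities $p_\sigma=z_\sigma/k$.

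*Proof.* The law $U_z$ is the independent law conditioned on the histogram being $z$. By Bayes' rule, this conditioning multiplies the probability of a leaf by $\Pr[z\mid\text{leaf}]/\Pr[z]$.

The probability that $r$ independent symbols have histogram $v$ is
$$\frac{\prod_\sigma\Pr[\mathrm{Poi}(rp_\sigma)=v_\sigma]}{\Pr[\mathrm{Poi}(r)=r]}.$$
By Stirling's formula, every point mass of $\mathrm{Poi}(\nu)$ is $O(\nu^{-1/2})$, and the mass at $\nu$ is $\Theta(\nu^{-1/2})$ for integers $\nu\ge1$. So at a leaf with $r\ge\theta k$ unread positions, the multiplier is $O((k/r)^{(d-1)/2})=O(\theta^{-d})$. ∎

### B.3 Proof of Theorem 2, part 1

Take an adaptive $(a,b)$-BAPO and a $(1+\epsilon)b$-window $W$. We show that $R(W)=O((a+1)/\epsilon^3)$. For a sufficiently large constant $C$ depending only on $d$, put
$$\lambda=\frac{C(a+1)}\epsilon,\qquad\xi=e^{-4\lambda},\qquad\mu=\max\{(1+\epsilon/2)b,\ \lambda^3\},\qquad\delta_\sigma=\frac{\xi^{3/2}w_\sigma}{\sqrt\mu}.$$

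**Step 1: Shrink the window.** Consider each symbol whose count varies on $W$. If $w_\sigma<\xi^{-2}$, Alice sends $z_\sigma$, which is at most $2\xi^{-2}$. Otherwise she sends $\lfloor(z_\sigma-w_\sigma)/\delta_\sigma\rfloor$, which takes at most $1+\xi^{-3/2}\sqrt{\mu/b}$ values. This costs $O(\lambda)$ bits in total.

Restrict $W$ to the histograms consistent with this message, keeping the original numbers $w_\sigma$. Place all symbols whose counts are now constant in fixed positions known to both players. If no symbols remain, Bob knows $z$ and we are done. Otherwise let $\Sigma$ and $k$ refer to the remaining symbols and positions. For every remaining $\sigma$ and all $z,z'\in W$,
$$w_\sigma\ge\max\{(1+\epsilon)b,\ \xi^{-2}\},\qquad w_\sigma\le z_\sigma\le2w_\sigma,\qquad|z_\sigma-z'_\sigma|\le\delta_\sigma.\tag{2}$$

Let $D$ be any distribution on valid pairs $(z,y)$ with $z\in W$, and let $D_z$ be the law of $y$ given $z$. We will construct an $O(\lambda)$-bit one-way protocol whose output has correlation at least $\epsilon/40$ with $P$ under $D$. The minimax theorem then gives a public-coin protocol with this correlation on every valid pair. A majority vote over $O(\epsilon^{-2})$ repetitions completes the proof.

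**Step 2: Bound what the suffix inspects.** Fix the BAPO's coins so that its error is at most $1/3$ when $(z,y)\sim D$ and $x\sim U_z$. Let $f(x)$ be its message.

For every message $m$ and suffix $y$, simulate the suffix side by *tests* of the form "is $x_i=\sigma$?". We scan each attention list in order and skip tests whose answers are already implied. Each positive test retrieves a token. So there are at most $b$ positive tests on any string $x$, whether or not $f(x)=m$.

Give a test of $\sigma$ the cost $w_\sigma/k\le1$. Cut the simulation off, with output $1$, if it requests another test after its total cost has reached $\mu$. Call the resulting procedure $F_{m,y}$, with output $F_{m,y}(x)\in\{-1,1\}$.

Its total cost is less than $\mu+1$. By (2), $(\mu+1)/w_\sigma\le1-\epsilon/4+\xi^2\le1-\epsilon/5$ for all $\sigma$. Thus on every string it makes
$$\text{at most }(\mu+1)k/w_\sigma\text{ tests of }\sigma,\quad\text{and at most }q:=\lfloor(1-\epsilon/5)k\rfloor\text{ tests in all.}\tag{3}$$

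We next show that cutoffs are rare. Suppose the symbols are drawn independently with probabilities $z_\sigma/k$. Negative tests of other symbols only make $\sigma$ more likely at a position. So each test is positive with conditional probability at least its cost. With $\eta=\epsilon/2$, the quantity
$$(1+\eta)^{-\#\text{positive tests}}\exp\Big(\frac\eta{1+\eta}\cdot\text{total cost}\Big)$$
is therefore a nonnegative supermartingale starting at $1$. Since $b\le\mu/(1+\eta)$, its value at a cutoff is at least
$$\exp\Big(\mu\,\frac{\eta-\ln(1+\eta)}{1+\eta}\Big)\ge e^{\epsilon^2\mu/18}.$$
So a cutoff has probability at most $e^{-\epsilon^2\mu/18}$ under the independent law.

Now apply Lemma 3 and take a union bound over $m$. For each $(z,y)$, the probability under $U_z$ that some $F_{m,y}$ is cut off is at most
$$2^a\,O(\epsilon^{-d})\,e^{-\epsilon^2\lambda^3/18}\le1/24.$$
Consequently,
$$\mathbb E\big[F_{f(x),y}(x)\,P(z,y)\big]\ge1-2\left(\tfrac13+\tfrac1{24}\right)=\tfrac14.\tag{4}$$

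**Step 3: Mark a position.** Let $S_{m,y}(x)$ be the set of positions tested by $F_{m,y}$, padded to size exactly $q$ with the lowest untested positions. Define
$$\phi_{m,x,i}(y)=F_{m,y}(x)\,\mathbf 1[i\notin S_{m,y}(x)],\qquad A_{z,m}(x,i)=\mathbb E_{y\sim D_z}\big[\phi_{m,x,i}(y)\,P(z,y)\big].$$
The advantage $A_{z,m}(x,i)\in[-1,1]$ is defined for every string $x$, whatever its histogram.

From now on, $i$ is uniform in $[k]$ and independent of $x$. Put $\alpha_z=\mathbb E_{x\sim U_z,\,i}\,A_{z,f(x)}(x,i)$. The mark avoids each padded set with probability exactly $1-q/k\ge\epsilon/5$. So (4) gives
$$\mathbb E_{z\sim D}\,\alpha_z\ge\epsilon/20.\tag{5}$$

**Step 4: Compare moments.** Fix a reference histogram $z^\circ\in W$. We claim that for all $z$ in the support of $D$, all $m$, and all $j\ge1$,
$$\Big|\mathbb E_{x\sim U_z,\,i}\,A_{z,m}(x,i)^j-\mathbb E_{x\sim U_{z^\circ},\,i}\,A_{z,m}(x,i)^j\Big|=O(j\xi).\tag{6}$$

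Expand the power using independent suffixes $y_1,\dots,y_j\sim D_z$. The signs $P(z,y_l)$ are the same in both expectations. It therefore suffices to fix the suffixes and compare the expectations of
$$\Psi(x)=\mathbb E_i\prod_{l=1}^j\phi_{m,x,i}(y_l)=\frac{r(x)}k\prod_{l=1}^jF_{m,y_l}(x).$$
Here $r(x)$ counts the positions outside all $j$ padded sets. The outcomes of the tests determine $\Psi(x)$.

Let $\tau$ maximize $w_\tau$, so that $w_\tau\ge k/(2d)$ by (2). Move from $z$ to $z^\circ$ in phases, one for each $\sigma\ne\tau$. A phase corrects the count of $\sigma$ in at most $\delta_\sigma$ unit steps, each of which exchanges a $\sigma$ for a $\tau$ or the reverse. Throughout, the count of $\sigma$ is at least $w_\sigma$, and the count of $\tau$ is at least $w_\tau-d\delta_\tau\ge w_\tau/2$.

Consider the phase for $\sigma$. Let $J$ be the set of positions holding $\sigma$ or $\tau$. Its size $k'$ is constant during the phase, and $k'\ge\max\{\xi^{-2},k/(4d)\}$. Define $\Psi'=\Psi$ if the $j$ procedures together leave at least $\xi k'$ positions of $J$ untested, and $\Psi'=0$ otherwise. We bound two errors.

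*Replacing $\Psi$ by $\Psi'$.* If $r(x)<2\xi k$, then $|\Psi-\Psi'|\le2\xi$. Suppose instead that $r(x)\ge2\xi k$ and $\Psi'\ne\Psi$. List the symbols of $x$ in the order their positions are first tested, followed by the untested positions in index order. The last $\lceil2\xi k\rceil$ entries are untested, so fewer than $\xi k'$ of them are $\sigma$ or $\tau$.

This list is a uniform arrangement. The number of such entries is thus hypergeometric with mean at least $2\xi k'$. By Chebyshev's inequality, it is below $\xi k'$ with probability at most $2/(\xi k')\le2\xi$. Hence $\mathbb E|\Psi-\Psi'|\le4\xi$ at each end of the phase.

*Changing the histogram.* Condition on $J$ and on the symbols outside it. Their joint law is the same throughout the phase. Then $\Psi'$ is computed by a decision tree on the two-symbol string indexed by $J$. The tree runs the $j$ procedures and reads a position only to answer a test of $\sigma$ or $\tau$. It stops with output $0$ if the next test would leave fewer than $\xi k'$ positions of $J$ untested.

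By (3), this tree has depth $N\le\min\{4j\mu k/w_\sigma,\ (1-\xi)k'\}$. By Lemma 2, one unit step changes $\mathbb E\Psi'$ by at most
$$2\sqrt{\frac{4j\mu k/w_\sigma}{\xi k'\cdot w_\sigma/2}}=O\Big(\frac{\sqrt{j\mu/\xi}}{w_\sigma}\Big).$$
Over at most $\delta_\sigma$ steps, the change is $O(\xi\sqrt j)$.

Adding both errors over the fewer than $d$ phases proves (6).

**Step 5: Use a public prefix.** Summing (6) over the exponential series shows that the expectations of $e^{\lambda A_{z,m}}$ under $U_z$ and $U_{z^\circ}$ differ by at most
$$O(\xi\lambda e^\lambda)\le2^{-a-2}e^{-\lambda}\le2^{-a-2}e^{\lambda\alpha_z}.$$
By Jensen's inequality,
$$\sum_m\mathbb E_{x\sim U_z,\,i}\,e^{\lambda A_{z,m}(x,i)}\ge\mathbb E_{x\sim U_z,\,i}\,e^{\lambda A_{z,f(x)}(x,i)}\ge e^{\lambda\alpha_z}.$$
So some message $m(z)$ satisfies
$$\mathbb E_{x\sim U_{z^\circ},\,i}\,e^{\lambda A_{z,m(z)}(x,i)}\ge\tfrac34\,2^{-a}e^{\lambda\alpha_z}.$$

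Put $\gamma=\epsilon/80$, and call $(x,i)$ *good for $z$* if $A_{z,m(z)}(x,i)\ge\alpha_z-\gamma$. Since $e^{-\lambda\gamma}\le2^{-a-2}$, the other pairs contribute at most $\frac142^{-a}e^{\lambda\alpha_z}$ to this expectation. The integrand is at most $e^\lambda$. So a pair with $x\sim U_{z^\circ}$ is good with probability at least $2^{-a-1}e^{-2\lambda}\ge\xi$.

The protocol is as follows.

1. The public coins supply $\lceil2/(\gamma\xi)\rceil$ independent pairs $(x,i)$ with $x\sim U_{z^\circ}$.
2. Alice sends $m(z)$ and the index of a good pair. If there is none, she sends the first index.
3. Bob evaluates $\phi_{m(z),x,i}(y)$ on that pair. He outputs it if it is nonzero, and outputs a random sign otherwise.

Alice sends $O(\lambda)$ bits. She fails to find a good pair with probability at most $\gamma/2$, and failure lowers the advantage by at most $2$. By (5), the correlation under $D$ is at least $\epsilon/20-2\gamma=\epsilon/40$, as Step 1 required. ∎

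### B.4 Proof of Theorem 2, part 2

Partition the possible counts into cells. Each integer below $b$ is its own cell, and an integer $v\ge b$ lies in the cell numbered $\lfloor\log_{1+1/\sqrt b}(v/b)\rfloor$. The histograms with a prescribed cell for every symbol form a $b$-window.

The coins choose a uniform order of the $k$ positions. For each symbol $\sigma$, the suffix side retrieves its first $b$ occurrences in this order. If there are fewer than $b$, it learns $z_\sigma$. Otherwise let $r$ be the rank, in this order, of the position of the $b$th occurrence.

The number of occurrences among the first $s$ positions has mean $sz_\sigma/k$ and variance at most that mean. Let $\eta=C/\sqrt b$ for a large constant $C$. By Chebyshev's inequality, each of the events
$$r\le\frac{bk}{(1+\eta)z_\sigma}\qquad\text{and}\qquad r>\Big\lceil\frac{(1+\eta)bk}{z_\sigma}\Big\rceil$$
has probability at most $(1+\eta)/(b\eta^2)\le(1+C)/C^2\le1/(20d)$.

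So with probability at least $9/10$, every estimate $bk/r$ is within a factor $1+O(1/\sqrt b)$ of its count. This leaves $O(1)$ consecutive candidates for each cell number. The prefix side sends each cell number modulo a large enough constant, which identifies the window. It also sends the one-way message for that window, with the error reduced to $1/10$ by repetition. The total is $O(\kappa(b)+1)$ bits and $db$ tokens, with error at most $1/5$. ∎

### B.5 Proof of Theorem 3

**Lower bound.** We may assume that $n$ is large in terms of $\epsilon$. Put $B=(1+\epsilon)b\le(1/2-\epsilon/2)n$ and $s=\lfloor\epsilon n/(4\sqrt B)\rfloor\ge1$. Split the input at $k=n-s$.

Let $W$ contain the histograms with between $\lfloor n/2\rfloor-s$ and $\lfloor n/2\rfloor$ ones. On $W$, both counts are at least $n/2-s-1\ge\max\{B,n/4\}$, and each varies by $s\le n/(4\sqrt B)$. So $W$ is a $B$-window.

Let $L=\lfloor s/(4\Delta)\rfloor$. If $L\le1$, then $n/(\Delta\sqrt b)=O_\epsilon(1)$ and there is nothing to prove. Otherwise take $u,v\in\{0,\dots,L-1\}$. Give the prefix $\lfloor n/2\rfloor-4\Delta u$ ones and the suffix $4\Delta v+2\Delta$ ones. The margin promise holds, and the ones win exactly when $v\ge u$. Hence $R(W)=\Omega(\log L)$ by the GREATER-THAN bound. Part 1 of Theorem 2 gives the claim.

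A BAPO for MAJORITY also solves $1$-MAJORITY. Since $n/\sqrt b\ge\sqrt n$, it needs $\Omega_\epsilon(\log n)$ prefix bits.

**Upper bound.** Under the promise, it suffices to know the prefix weight with error less than $\Delta$. At any split, this weight varies by at most $n/\sqrt B$ on a $B$-window. Rounding it down to a multiple of $\Delta$ therefore gives
$$\kappa(B)=O\Big(\log\Big(2+\frac n{\Delta\sqrt B}\Big)\Big).$$
For $b\ge2$, apply part 2 of Theorem 2 with $\lfloor b/2\rfloor$ in place of $b$. For $b=1$, send the rounded weight directly.

**Above the threshold.** Attend to all ones with bandwidth $\lfloor n/2\rfloor+1$. If that many are returned, the ones have a majority. Otherwise every one in the prefix has been returned, and the suffix oracle knows the exact total. ∎
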